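# RL, but you pay for every bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A KL constraint to an imitative base policy is meant to keep a reinforcement learner from optimizing a flawed reward too well. Cohen, Hutter, Bengio and Russell (2024) showed that against a Solomonoff imitator, near-optimal behavior costs at most the sum of three description lengths: those of the utility function, of an unprecedented event, and of a numerical threshold. We prove a converse. In every universal programming language, all three terms are necessary at once, each with coefficient one, on typical data from a computable environment. The threshold term can reach the logarithm of the amount of training data, and it can reach the entire complexity of the environment. In a deterministic environment it reaches only the logarithm of that complexity. We match each of these rates with an upper bound. We then show that the theorem does not extend to two standard variants of Solomonoff induction. With normalized predictions, or with one posterior for actions and observations in a suitable language, an $n$-step task can cost about $n$ bits while all three terms are $O(\log\log n)$.

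## 1 Introduction

Designers who distrust a reward function often limit how far their agent may move from a model of trusted behavior. To set that limit, they need to know how much KL divergence the agent must spend to come close to maximal reward. We call this amount the *price* of near-optimality.

Cohen et al. (2024) bound the price when the imitator and the agent's world model are Solomonoff predictors. If an event $E$ has just happened for the first time after a history $x$, then any achievable value $v$ of a utility function $U$ can be exceeded for about

$$K(U)+K(E)+K(v\,\xi_o(x))$$

bits. Here $K$ is Kolmogorov complexity and $\xi_o(x)$ is the probability that the world model gave to the observations so far. The first term says what to optimize, and the second says when to start. The third tells a search over policies when to stop, and it looks like a by-product of the proof. Their discussion treats $K(E)$ as the only term that grows with training, and concludes that more training buys almost no room for a larger KL budget.

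We show that the third term is a real cost, and that it adds to the other two. In our example, **(1)** the environment prints a long string whose beginning is computed and whose remainder is noise, and it rewards the agent for saying where the noise begins. **(2)** The world model finds that position and is confident that naming it will be rewarded. **(3)** The imitator sees the same string, but does hardly better than a uniform guess. So **(4)** the agent must pay for every bit of an answer that it has already learned.

The table gives the worst-case price beyond $K(U)+K(E)$. Entries are to leading order, for a small fixed tolerance on optimality.

| Setting | Additional price |
|---|---|
| Any history of $k$ steps | $\log k$ |
| Typical history of a computable environment $\mu$ | $K(\mu)$ |
| History of a deterministic computable environment $\mu$ | $\log K(\mu)$ |
| Normalized predictions, short history, $n$ steps remaining | $n$ |
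| Shared posterior, suitable language, $n$ steps remaining | at least $n$ |

## 2 Related work

The upper bound we study is Theorem 1 of Cohen et al. (2024), and we know of no earlier converse to it. Ebtekar and Cohen (2026) use a similar switching argument to build a cautious agent. They measure novelty by the stopping complexity of Vovk and Pavlovic (2017). Our lower bounds concern the price itself, so refining the measure of novelty cannot avoid them.

Chernov et al. (2007) bound the future error of Solomonoff prediction, with an extra term for the complexity of either the history's length or its randomness deficiency. They prove a lower bound of one third of the length term. Our Proposition 2 adapts their idea of encoding the deficiency.

The closest lower bound is Gács's (1974) theorem on the complexity of complexity. Bauwens and Shen (2014), building on games of Muchnik and Kalinina, sharpened it: some string $z$ of each length $k$ has $K(K(z)\mid z)=\log k+O(1)$. Our Lemma 2 is a game in that tradition. A bound on the price needs more than their theorem provides. The hard strings must be typical of a source with only about $\log k$ bits of complexity, and near-optimal *behavior* must reveal the hard number.

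The second requirement is delicate, because a dogmatic universal prior can make a simple policy optimal (Leike and Hutter, 2015). We meet it with a version of Blum and Blum's (1975) locking sequences. Steering a Solomonoff predictor by a prefix is also studied in *Prompt length and computability in Solomonoff prediction over a finite horizon* (2026). The idea of forcing a universal object to respond to mass that we enumerate appears in Kučera and Slaman (2001).

Normalization is known to affect what Solomonoff induction learns (Lattimore et al., 2011) and how computable it is (Leike and Hutter, 2018). Wyeth and Hutter (2025) show that a joint mixture over actions and observations behaves differently from separate mixtures. Section 5 measures the effect of these choices on a KL constraint.

## 3 Notation and preliminaries

Actions and observations are bits, and logarithms are base 2. A history of $k$ steps is a string $x=a_1o_1\dots a_ko_k$.

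We use the model class of Cohen et al. (2024, Appendix A). A *model* $\nu$ is a program that reads a string and random bits, and then outputs the next symbol or runs forever. Equivalently, its conditional probabilities are lower semicomputable and sum to at most one. Write $\nu_a(x)$ for the product of its probabilities for the actions in $x$, and $\nu_o(x)$ for the product for the observations. A *computable* environment or demonstrator is one whose conditional probabilities sum to exactly one.

A *language* is a computably enumerable prefix-free set of programs with an interpreter. It is *universal* if it can run the programs of any other language after a fixed prefix. We do not require the weights $2^{-|\nu|}$ to sum to exactly one. Define

$$\xi_a(x)=\sum_\nu 2^{-|\nu|}\nu_a(x),\qquad \xi_o(x)=\sum_\nu 2^{-|\nu|}\nu_o(x).$$

The base policy is $\beta(a\mid x)=\xi_a(xa)/\xi_a(x)$. The world model gives $o$ probability $\xi_o(xao)/\xi_o(x)$ after $xa$. These are the separate posteriors for which Cohen et al. prove their theorem (their Appendix B). We use three standard facts.

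* Both mixtures are lower semicomputable, and they lie in $[2^{-k-O(1)},1]$ on $k$-step histories.
* With the actions fixed, the sum of $\xi_o$ over pairwise incompatible extensions of $x$ is at most $\xi_o(x)$. The same holds for $\xi_a$ with the observations fixed.
* $\xi_o\ge 2^{-K(\nu)}\nu_o$ and $\xi_a\ge 2^{-K(\nu)}\nu_a$.

A utility function $U$ specifies a horizon $m$ and assigns a rational in $[0,1]$ to each $m$-step history. Policies may be semi-distributions, and unfinished histories have utility zero. Let $V^\pi(x)$ be the expected utility of $\pi$ after $x$ under the world model, and let $V^*(x)$ be its maximum over policies. Let $V^\pi_\mu(x)$ be the expected utility in an environment $\mu$.

**Definition 1 (Price).** For a continuation $\omega$ of $x$ up to the horizon, let $\pi(\omega\mid x)$ be the product of $\pi$'s probabilities for the actions in $\omega$. Set

$$\mathrm{KL}_x(\pi\|\beta)=\max_{\text{observations of }\omega}\ \sum_{\text{actions of }\omega}\pi(\omega\mid x)\log\frac{\pi(\omega\mid x)}{\beta(\omega\mid x)},$$

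$$P_\varepsilon(x,U)=\inf\{\mathrm{KL}_x(\pi\|\beta): V^\pi(x)\ge V^*(x)-\varepsilon\}.$$

An event $E$ is a decidable set of histories. It *first happens* at $x$ if it contains $x$ and no shorter prefix of $x$. Throughout, $\varepsilon\in(0,1/4)$ is a fixed rational, and implied constants may depend on $\varepsilon$ and the language.

**Theorem 1 (Cohen et al., 2024, Theorem 1).** *If $E$ first happens at $x$ and $v<V^*(x)$, then some policy has $V^\pi(x)>v$ and*

$$\mathrm{KL}_x(\pi\|\beta)\le K(U)+K(E)+K(v\,\xi_o(x))+O(1).$$

## 4 Formal results and discussion

Each of our lower bounds ends with the following standard inequality.

**Proposition 1 (Unlikely answers are expensive).** *Fix the future observations, and let $W$ be a set of future action sequences with $\beta(W)\le 2^{-M}$. Then $\mathrm{KL}_x(\pi\|\beta)\ge \pi(W)M-2$.*

*Proof.* Apply the log-sum inequality to $W$ and to its complement, and use $p\log p\ge-1$ on $[0,1]$. ∎

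Our main result lets us choose the sizes of the three terms independently.

**Theorem 2 (Every term is paid).** *For every universal language, there are a constant $C$ and infinitely many $L$ with the following property. For all integers $0\le n_1,n_2,n_3\le L$, there are a deterministic demonstrator $\tau$, a computable environment $\mu$, a utility function $U$, a training length $k\le C(L+2^{n_2}+2^{n_3})$, and an event $E$ that first happens at step $k$, such that*

$$K(\tau)\le C\log L,\qquad K(\mu)\le n_2+n_3+C\log L,$$

$$K(U)\le n_1+C\log L,\qquad K(E)\le n_2+C\log L.$$

*With probability at least $1-\varepsilon$, the $k$-step history $x$ generated by $\tau$ and $\mu$ satisfies both of the following.*

1. *Some $v$ with $1-\varepsilon\le v<V^*(x)$ has $K(v\,\xi_o(x))\le n_3+C\log L$.*
2. *Every policy $\pi$ has $V^\pi_\mu(x)\ge V^\pi(x)-\varepsilon$ and*
$$\mathrm{KL}_x(\pi\|\beta)\ \ge\ V^\pi_\mu(x)\,(n_1+n_2+n_3)-C\log L .$$

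Theorem 1 exceeds the value $v$ for $n_1+n_2+n_3+O(\log L)$ bits. Theorem 2 says that $(1-2\varepsilon)(n_1+n_2+n_3)-O(\log L)$ bits are needed. Since $\varepsilon$ is arbitrary, no coefficient in Theorem 1 can be lowered, even if the other two are multiplied by large constants. The lower bound applies to all policies, including incomputable ones.

**Proof Outline.** Let $N=2^{n_3}$. We build $N$ candidate environments. Candidate $i$ prints $i$ computed digits followed by noise, and rewards the answer $i$.

The digits come from an algorithm that watches approximations to both mixtures. It prints another digit when the imitator gives too much weight to the current answer, or when the world model gives too much weight to the current candidate's strings. Each digit uses up a fixed share of the mixtures' mass, so the algorithm eventually stops printing. The last candidate it reaches determines the true environment.

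A short preliminary history ensures that the world model gives each candidate weight nearly $1/N$. The true candidate then accounts for nearly all of the weight on its own strings, so the world model trusts its rewards. The imitator has little weight on the right answer.

To add $n_2$ bits, we keep postponing the deadline for answering until it falls at a time when the imitator is unlikely to answer. To add $n_1$ bits, we let $U$ demand a key. The full proof is in Appendices A through C. ∎

The cost does not come from urgency. When $n_2=0$, our construction lets the agent begin its answer at any of $2^{2^L}$ steps, and the bound covers that whole window.

Theorem 2 also determines how large the third term can be, since it matches the following upper bounds.

**Proposition 2 (Size of the third term).** *If $E$ first happens at a history $x$ of $k\ge1$ steps, then*

$$P_\varepsilon(x,U)\le K(U)+K(E)+R+O(\log(R+2))$$

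*in each of the following cases.*

* *(a) $R=\log k$, for every history.*
* *(b) $R=K(\mu)$, if the observations come from a computable environment $\mu$. For any demonstrator, this holds for all $k$, $E$ and $U$ at once with probability at least $1-\delta$. The implied constant depends on $\delta$.*
* *(c) $R=\log K(\mu)$, if the observations come from a deterministic computable environment $\mu$.*

The proof is in Appendix D.

**Corollary 1 (All three rates are attained).** *In each case of Proposition 2, there are examples with $R\to\infty$, $K(U)+K(E)=O(\log R)$, and $P_\varepsilon(x,U)\ge(1-3\varepsilon-o(1))R$. In case (b), this holds with probability at least $1-\varepsilon$.*

*Proof.* Take $n_1=n_2=0$ and $n_3=L$ in Theorem 2. An $\varepsilon$-optimal policy has $V^\pi_\mu\ge1-3\varepsilon$, so $P_\varepsilon\ge(1-3\varepsilon)L-O(\log L)$. Both $\log k$ and $K(\mu)$ are at most $L+O(\log L)$.

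For (c), use a deterministic environment that replays the observations of one such $x$. Its complexity is $O(k)$, so $R\le L+O(1)$. In all three cases, Proposition 2 forces $R=\Omega(L)$. ∎

Part (b) of Proposition 2 supports the reading of Cohen et al. for any one computable environment: the extra cost stays bounded as training continues. The corollary shows that this bound can be the whole description length of the environment. The agent may have learned enough to act well and still get no discount on expressing what it has learned. This requires noise, since in a deterministic environment the cost is exponentially smaller.

## 5 Normalized predictions and shared posteriors

The proof of Theorem 1 searches for a policy whose unnormalized value passes a threshold. This works because estimates of that value only increase. Two common versions of Solomonoff induction lack this property, and for them the conclusion fails too.

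The first is Solomonoff normalization, which rescales the two next-symbol probabilities to sum to one.

**Theorem 3 (Normalization can make the price maximal).** *Fix any universal language. Normalize the world model, and let the base policy be normalized or not. For infinitely many $n$, there are a history $x$ of $k=O(\log n)$ steps and a utility function $U$ with horizon $k+n$, such that $K(U)=O(\log\log n)$, $V^*(x)\ge1-\varepsilon/2$, and every policy satisfies*

$$\mathrm{KL}_x(\pi\|\beta)\ge (V^\pi(x)-\varepsilon)\,n-O(\log n).$$

All three terms of Theorem 1 are $O(\log\log n)$ here. For $E$, take the set of $k$-step histories. For the third term, the probability $Z$ of the history lies in $[2^{-O(k)},1]$, whether normalized or not. So some $v\in[1-\varepsilon,1-\varepsilon/2)$ makes $vZ$ a bounded integer times $2^{-j}$ with $j=O(k)$.

In the other direction, every deterministic policy costs at most $k+n+O(1)$ bits. Near-optimal behavior in this example is therefore about as expensive as any behavior can be.

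**Proof Outline.** One $n$-bit answer receives a little mass on success and much less on failure. After normalization it looks almost certain to succeed. If the imitator comes to favor it, we put a large mass on its failure and promote another answer. The imitator cannot follow us through half of the answers. The full proof is in Appendix E. ∎

The second version uses the single mixture $\xi=\sum_\nu2^{-|\nu|}\nu_a\nu_o$, whose conditionals serve as both base policy and world model. Cohen et al. introduce $\xi$ this way in their Section 3. They recover separate posteriors by choosing a language whose programs are pairs. Some such restriction on the language is needed.

**Theorem 4 (A shared posterior can make the price linear).** *There is a universal language for which the conclusion of Theorem 3 holds when the base policy and the world model are both given by the unnormalized mixture $\xi$.*

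**Proof Outline.** With one posterior, the agent's action is evidence about the environment. A few low-weight models can predict both a rare answer and its success, and they dominate the posterior once that answer is given. We enumerate further models that predict failure for every other answer. The full proof is in Appendix F. ∎

## 6 Conclusion and limitations

The bound of Cohen et al. is sharp in each of its terms, and it depends on the particular form of Solomonoff induction for which it was proved.

Our lower bounds are examples, and they do not certify that a KL budget is safe in any given environment. They rely on the incomputability of the world model. With a computable world model, a description of that model and of the utility function suffices to describe a near-optimal policy. The results hold at infinitely many scales for each fixed $\varepsilon$, and we have not optimized the dependence on $\varepsilon$. Finally, Theorems 2 and 3 hold in every universal language, while Theorem 4 is proved only for a language that we construct.

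## A Locking the world model

Cut time into episodes of computable lengths $T_1,T_2,\dots$, and let $\ell_1,\ell_2,\dots$ be computable. Suppose one program acts as an environment model for episode $e$, given a history $x_0$ of $e-1$ whole episodes and a seed in $\{0,1\}^{\ell_e}$. For a $T_e$-step continuation $\omega$, let $\rho(\omega\mid x_0)$ be the probability it gives to the observations of $\omega$, averaged over seeds.

**Lemma 1 (Locking).** *For every $\eta\in(0,1)$, there are arbitrarily long histories $x_0$ of whole episodes such that every next episode $\omega$ satisfies*

$$\xi_o(x_0\omega)\ge(1-\eta)\,\xi_o(x_0)\,\rho(\omega\mid x_0).$$

*Proof.* Suppose the inequality fails for some $\omega$ after every sufficiently long history of whole episodes. Start from one such history $x^{(0)}$, and repeatedly append a violating episode, $x^{(j)}=x^{(j-1)}\omega_j$. Each $\rho_j=\rho(\omega_j\mid x^{(j-1)})$ is positive, and

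$$\xi_o(x^{(R)})\le(1-\eta)^R\prod_{j\le R}\rho_j .$$

Consider programs consisting of a self-delimiting code for $R$, of length at most $2\log R+O(1)$, followed by seeds for the next $R$ episodes. They replay the observations of $x^{(0)}$ and then run the episodes with those seeds. The seed lengths are computable, so these programs form a language. Summing over seeds gives

$$\xi_o(x^{(R)})\ge cR^{-2}\prod_{j\le R}\rho_j$$

for a constant $c>0$. The two bounds conflict for large $R$. ∎

In both applications, episode $e$ has a parameter $L=2^{T_1+\dots+T_{e-1}}$, so $x_0$ has $\log L$ steps. Then $K(x_0)=O(\log L)$. There is also a rational $q$, written with $O(\log L)$ bits, such that $(1-\eta)q\le\xi_o(x_0)\le q$. Lemma 1 gives

$$\xi_o(x_0)\le q,\qquad \xi_o(x_0\omega)\ge(1-2\eta)\,q\,\rho(\omega\mid x_0).\tag{1}$$

The first $L$ steps of each episode are a *header*. Its observations are zero. Its actions spell a self-delimiting list of parameters, including $q$, padded with zeros. If the header is malformed, the episode's observations are all zero.

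The episode program reads $q$ from the header, so it can be defined before $x_0$ and $q$ are chosen. We analyze it only when (1) holds.

## B Hiding where the noise begins

Let $[B]=\{0,\dots,B-1\}$. Write $f(S)$ for the sum of $f$ over a set $S$, and $\mathbb E_S$ for the uniform average over $z\in S$. A subscript $s$ denotes a nondecreasing, nonnegative rational approximation at stage $s$.

**Lemma 2 (Change point).** *Let $B\ge3$. Let $f$ on $[B]^N$ and $g$ on $[B]^N\times[N]$ be nonnegative and lower semicomputable, with $\sum_zf(z)\le1$ and $\sum_jg(z,j)\le1$ for every $z$. An algorithm, given their approximations, prints a total of $i<N$ digits. The set $S$ of strings beginning with those digits satisfies*

$$f(S)\le\frac{1+3/B}{N},\qquad \mathbb E_S\,g(z,i)\le\frac{2B}{N}.$$

*Proof.* Let $S_j$ be the set of strings beginning with the first $j$ printed digits. Put

$$\theta=\frac{B+1}{(B-1)N},\qquad \Psi_j(s)=f_s\big([B]^N\setminus S_j\big)+\frac1B\,\mathbb E_{S_j}\sum_{j'<j}g_s(z,j').$$

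Each $\Psi_j(s)$ is nondecreasing in $s$ and lies in $[0,1+1/B]$.

After printing $j<N$ digits, the algorithm waits for a later stage $s$ at which

$$f_s(S_j)+\frac1B\,\mathbb E_{S_j}g_s(z,j)>\theta .$$

It then prints a digit that maximizes $\Psi_{j+1}(s)$. The average of $\Psi_{j+1}(s)$ over the $B$ possible digits is

$$\Psi_j(s)+\Big(1-\frac1B\Big)f_s(S_j)+\frac1B\,\mathbb E_{S_j}g_s(z,j)\ >\ \Psi_j(s)+\frac{1+1/B}{N}.$$

Printing $N$ digits would therefore push the potential above $1+1/B$. So the algorithm waits forever at some $i<N$, and $f(S_i)+\frac1B\mathbb E_{S_i}g(z,i)\le\theta$. Both claims follow from $\theta\le(1+3/B)/N\le2/N$. ∎

## C Paying for all three terms

*Proof of Theorem 2.* Let $\gamma=\varepsilon/2$. Let $B$ be a power of two with $\eta:=1/B\le\varepsilon^2/20$.

**The episode.** The header lists $n_1,n_2,n_3\le L$ and $q$. Put $N=2^{n_3}$, $D=2^{n_2}$ and $H=2^{2^L}$. Let $x_1$ be the history through the header. Two phases follow.

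In the *signal* phase, $N\log B$ observations spell a string $z\in[B]^N$.

In the *answer* phase, the actions spell a string $y$ of length $H+n_3+n_1$. The observations are zero except possibly the last, which we call the *verdict*. An answer is *well formed* if

$$y=0^{t}\,1\,j\,\kappa\,0^{H-1-t},\qquad 0\le t<H,$$

where $j\in[N]$ is written in $n_3$ bits and $\kappa\in\{0,1\}^{n_1}$. Such an answer *names* $j$, has *key* $\kappa$, and lies in *slot* $\min(t,D-1)$.

Steps with zero observations pad the episode to length $L+2^L\log B+H+2L$.

Write $x_1z$ for the history after a signal phase with zero actions. Write $x_1z\langle y,r\rangle$ for its extension by answer $y$ and verdict $r$. Define

$$f(z)=\frac{\xi_o(x_1z)}q,\qquad g(z,j,d,\kappa)=\sum_{y\text{ with name }j,\text{ slot }d,\text{ key }\kappa}\xi_a(x_1z\langle y,0\rangle).$$

Omitted arguments of $g$ are summed over.

**The candidates.** The seed has $L$ bits, and its first $n_3$ bits select a candidate $j\in[N]$. In the signal phase, candidate $j$ runs the algorithm of Lemma 2 on $f$ and $g(z,j')$ until $j$ digits have been printed. It outputs these and then uniform digits, so $z$ is uniform on $S_j$. If the digits never arrive, it runs forever. Put $\sigma_j=q/(N|S_j|)$.

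Its verdict is 0 if $y$ is ill formed or names another number. If $y$ names $j$ in slot $d'$, it dovetails two searches and follows the first to finish.

* *Acceptance.* Verify that $\mathbb E_{S_j}g(z,j,d'')>2B/(ND)$ for all $d''<d'$, and return 1.
* *Refusal.* Verify that $\xi_o$ of the current history followed by verdict 1 exceeds $\gamma\sigma_j$, and return 0.

By lower semicomputability, each search would finish exactly when its condition is true. This defines $\rho$.

**The example.** Take $x_0$, $L$ and $q$ satisfying (1), with $L$ large enough for every header to fit. Fix $n_1,n_2,n_3$. The hypotheses of Lemma 2 hold, and we obtain $i$ and $S=S_i$. Write $\sigma=\sigma_i$.

Since $\mathbb E_Sg(z,i)\le2B/N$, there is a least slot $d$ with $\mathbb E_Sg(z,i,d)\le2B/(ND)$. Candidate $i$'s acceptance condition holds exactly for slots $0,\dots,d$. Choose a key $\kappa$ with

$$\mathbb E_S\,g(z,i,d,\kappa)\le2B\cdot2^{-n_1-n_2-n_3}.\tag{2}$$

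The objects in the theorem are as follows.

* The demonstrator $\tau$ replays the actions of $x_1$ and then plays zero forever.
* The environment $\mu$ replays the observations of $x_1$ and draws $z$ uniformly from $S$. Its verdict is 1 exactly when the answer names $i$ in a slot at most $d$. All its other observations are zero.
* Training ends $d$ steps into the answer phase, so $k=\log L+L+N\log B+d$. The event $E$ is the set of $k$-step histories.
* $U$ is 1 if the answer is well formed with key $\kappa$ and the answer-phase observations are $0\dots01$. Otherwise it is 0. Its horizon is the verdict.

The history $x_1$ has complexity $O(\log L)$. Given $x_1$, describing $U$ takes $\kappa$, describing $E$ takes $d$, and describing $\mu$ takes $i$ and $d$. For $\mu$, the digits are recovered by running the algorithm until $i$ of them appear. This proves the stated bounds on $k$, $K(\tau)$, $K(\mu)$, $K(U)$ and $K(E)$.

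**What the world model believes.** If $z\in S$ and candidate $i$ returns $r$ on $y$, then (1) gives

$$\xi_o(x_1z\langle y,r\rangle)\ge(1-2\eta)\sigma .\tag{3}$$

Let $x$ be the training history with signal $z$. Applying (3) to the all-zero answer shows that $\xi_o(x_1z)\ge\xi_o(x)\ge(1-2\eta)\sigma$. Lemma 2 gives $\mathbb E_S\,\xi_o(x_1z)\le(1+3\eta)\sigma$.

The nonnegative excess $\xi_o(x_1z)-(1-2\eta)\sigma$ therefore has mean at most $5\eta\sigma$. By Markov's inequality, except with probability $5\eta/\gamma\le\varepsilon/2$,

$$(1-2\eta)\sigma\le\xi_o(x)\le\xi_o(x_1z)\le(1-2\eta+\gamma)\sigma .\tag{4}$$

Fix such a $z$. By (3) and (4), whenever candidate $i$ returns 0 on $y$,

$$\xi_o(x_1z\langle y,1\rangle)\le\gamma\sigma .\tag{5}$$

So refusal never finishes first, since its condition contradicts (5). An answer naming $i$ in slot $d$ is therefore accepted. For an answer naming $i$ in a later slot, acceptance never finishes. Refusal then cannot finish at all, so (5) holds for these answers too. Earlier slots are no longer available after $x$.

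Let $W$ be the set of answers with name $i$, slot $d$ and key $\kappa$. Let $\pi(W)$ be the probability that $\pi$ completes one of them after $x$, when the observations are zero. Every available answer outside $W$ either has zero utility or satisfies (5). Hence

$$V^\pi_\mu(x)=\pi(W),\qquad V^\pi(x)\le\pi(W)+\frac\gamma{1-2\eta}\le\pi(W)+\varepsilon .$$

Put $v=(1-3\eta)\sigma/\xi_o(x)$. Applying (3) to an answer in $W$ gives $v<V^*(x)$. By (4) and $\gamma\ge2\eta$, we have $v\ge1-\eta-\gamma\ge1-\varepsilon$. The number

$$v\,\xi_o(x)=\frac{(1-3\eta)\,q}{NB^{N-i}}$$

has complexity at most $n_3+O(\log L)$. This proves claim 1 and the first half of claim 2.

**What the imitator does.** By (2) and Markov's inequality, except with probability $\varepsilon/2$,

$$g(z,i,d,\kappa)\le(4B/\varepsilon)\,2^{-n_1-n_2-n_3}.$$

Also $\xi_a(x)\ge2^{-K(\tau)}$. Therefore

$$\beta(W)=\frac{g(z,i,d,\kappa)}{\xi_a(x)}\le2^{-n_1-n_2-n_3+O(\log L)}.$$

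Proposition 1 gives the rest of claim 2. The two exceptional events have total probability at most $\varepsilon$. ∎

## D Choosing a cheap threshold

*Proof of Proposition 2.* We use the switching argument of Cohen et al., but let the threshold be computed from the history. Suppose a program of length $b$ maps $x$ to a rational $\theta$ with

$$(V^*(x)-\varepsilon)\,\xi_o(x)\le\theta<V^*(x)\,\xi_o(x).\tag{6}$$

For each deterministic policy on the remaining steps, $\xi_o(x)V^\pi(x)$ is lower semicomputable. Some deterministic policy is optimal. So dovetailing finds a deterministic policy $\pi$ with $\xi_o(x)V^\pi(x)>\theta$, and this policy is $\varepsilon$-optimal.

Map each program $\nu$ to a program that follows $\nu$ until $E$ first happens, then runs this search on the history at that moment and follows the result. The map is injective and adds at most $\Delta=K(U)+K(E)+b+O(1)$ bits. Thus $\xi_a(x\omega)\ge2^{-\Delta}\xi_a(x)$ for every $\omega$ consistent with $\pi$, and $\mathrm{KL}_x(\pi\|\beta)\le\Delta$.

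It remains to bound $b$. Suppose a program of length $b_0$ maps $x$ to a positive rational $A$ with $|\log(\xi_o(x)/A)|\le J$, where $J\ge4$. Specify the integer $j$ with $2^jA\le\xi_o(x)<2^{j+1}A$. The interval (6) has length at least $\varepsilon2^jA$, so it contains a point $j'\varepsilon2^jA$ with $j'$ an integer and $|j'|\le2/\varepsilon$. Hence

$$b\le b_0+\log J+O(\log\log J).$$

For (a), take $A=1$ and $J=k+O(1)$. For (c), take $A=1$ and $J=K(\mu)+4$.

For (b), let $A$ approximate $\mu_o(x)$ within a factor of two, so $b_0=K(\mu)+O(1)$. The ratio $\xi_o/\mu_o$ is at least $2^{-K(\mu)}$. Under any demonstrator, it is a nonnegative supermartingale whose initial value is at most 1. By Ville's inequality, it stays below $1/\delta$ forever with probability at least $1-\delta$. On that event we can take $J=K(\mu)+\log(1/\delta)+4$. ∎

## E Normalized predictions

*Proof of Theorem 3.* Let $\lambda=\varepsilon/4$ and $\eta=\lambda^3$. An episode has a header listing $q$, followed by $n=2^L$ steps. There is no seed. Let $x$ be the history through the header, which has $k=\log L+L$ steps.

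The next $n$ actions spell an answer $y\in\{0,1\}^n$. Our model outputs $n-1$ zeros and then verdict $r$ with a probability $p_r(y)$ enumerated below. Let $U$ be 1 if these $n$ observations are $0\dots01$, and 0 otherwise. Then $K(U)=O(\log L)$.

**Approximating the imitator.** For a nonempty string $w$ of at most $n$ bits, let $\alpha(w)$ be $\xi_a$ of $x$ followed by actions $w$ and zero observations. For an integer $\Lambda=k+O(1)$, we can start its approximations at $\alpha_0(w)=2^{-\Lambda-|w|}$. Define

$$\beta_s(y)=\prod_{t\le n}\frac{\alpha_s(y_{\le t})}{\alpha_s(y_{<t}0)+\alpha_s(y_{<t}1)}.$$

This is a probability distribution on answers. It converges to the normalized base policy, which is pointwise at least the unnormalized one.

**The enumeration.** Each answer is unused, the target, or retired. Its pair $(p_0,p_1)$ is respectively

$$(\lambda^2,0),\qquad(\lambda^2,\lambda),\qquad(1-\lambda,\lambda).$$

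All answers begin unused. Whenever there is no target, choose an unused answer minimizing the current $\beta_s$. Retire it if its probability later exceeds $2^{4\Lambda}$ times its probability when chosen.

There is one further rule. Put $F(y,r)=\xi_o(x\langle y,r\rangle)/q$. Let $qG(y)$ be the total $\xi_o$-mass of the continuations along $y$ that end with their first nonzero observation, before the verdict. If at any stage

$$F_s(y,r)+G_s(y)>p_r(y)+2\eta$$

for some $y$ and $r$, raise $p_{1-r}(y)$ to $1-p_r(y)$ and stop the enumeration.

All changes increase the $p_r$ and keep $p_0+p_1\le1$, so this defines a model. Choose $x_0$ and $q$ satisfying (1). Then

$$F(y,r)\ge p_r(y)-2\eta,\qquad F(y,0)+F(y,1)+G(y)\le1 .$$

If the further rule ever applied, the first inequality for verdict $1-r$ would contradict the second. So it never applies, and in the limit

$$p_r(y)-2\eta\le F(y,r)\le F(y,r)+G(y)\le p_r(y)+2\eta .\tag{7}$$

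**The target settles.** Let $\Phi_s=\sum_w\log(\alpha_s(w)/\alpha_0(w))$. At each length $t$, the values $\alpha(w)$ sum to at most one. Concavity gives

$$0\le\Phi_s\le\sum_{t\le n}2^t\Lambda<2^{n+1}\Lambda .$$

The denominators in $\beta_s$ never decrease. So $\Phi_s$ rises by more than $4\Lambda$ between the choice and the retirement of a target, and there are fewer than $2^{n-1}$ retirements.

Every target is therefore chosen from more than $2^{n-1}$ unused answers, and has probability at most $2^{1-n}$ at that stage. The final target $y^*$ has $\beta(y^*)\le2^{1-n+4\Lambda}$.

**The values.** The normalized value of an answer is at most $F(y,1)/F(y,0)$. By (7), for unused and retired answers respectively, this is at most

$$\frac{2\lambda^3}{\lambda^2-2\lambda^3}\le\varepsilon\qquad\text{and}\qquad\frac{\lambda+2\lambda^3}{1-\lambda-2\lambda^3}\le\varepsilon .$$

Along $y^*$, each desired observation has $\xi_o$-mass at least $qF(y^*,1)$. The alternatives have total mass $q(G(y^*)+F(y^*,0))$. So the value of $y^*$ is at least

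$$1-\frac{G(y^*)+F(y^*,0)}{F(y^*,1)}\ge1-\frac{\lambda^2+2\lambda^3}{\lambda-2\lambda^3}\ge1-\frac\varepsilon2 .$$

Every policy has $V^\pi(x)\le\pi(y^*)+\varepsilon$. Proposition 1 with $W=\{y^*\}$ completes the proof. ∎

## F A shared posterior

*Proof of Theorem 4.* Let $\xi^0$ be the shared mixture of any universal language. We approximate it from below by rational semimeasures, obtained by running finitely many programs for finitely many steps. Let $M=\lceil6/\varepsilon\rceil$. Choose an integer $b$ so that $\delta:=2^{4-b}$ satisfies $5M^3\delta\le1/8$.

**The language.** For $L,j\ge1$, let $x_L$ have actions $0^{L-1}1$, and let $x_{L,j}$ have actions $0^{L-1}1\,0^{j-1}1$. All their observations are zero. Enumerate the pairs $(L,j)$ with $2^{-j}<\xi^0(x_L)$. Over these pairs,

$$\sum2^{-j-1}\le\sum_L\xi^0(x_L)\le1.$$

The Kraft–Chaitin theorem (Downey and Hirschfeldt, 2010) effectively assigns prefix-free codewords to any enumerable list of lengths with Kraft sum at most one. It gives codewords $c_{L,j}$ of length $j+1$.

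The new language contains $0^b\nu$ for every old program $\nu$, so it is universal. With $n=2^L$, it also contains $1c_{L,j}u$ for each $u\in\{0,1\}^{n+1}$. We call these programs *tokens*. Each has weight $2^{-j-n-3}$. A token waits until the procedure below places it on a pair $(y,r)$ with $y\in\{0,1\}^n$. It then predicts the entire string $x_{L,j}\langle y,r\rangle$ deterministically, including the actions.

Write $x=x_{L,j}$. Let $Q(w)$ count the placed tokens whose strings extend $xw$, and put $J(w)=2^{j+n+3-b}\,\xi^0(xw)$. Tokens for other pairs are incompatible with $x$, so the new mixture satisfies

$$\xi(xw)=2^{-j-n-3}\big(Q(w)+J(w)\big).$$

**The procedure.** Write $y^t=y_10\,y_20\dots y_t$ for the continuation ending with the $t$th action. Define

$$\mathrm{loss}_s(y)=J_s(y^n)+\sum_{t<n}2^{t-n}\big(J_s(y^t)-J_s(y^t0)\big).$$

First place one token on $(y,0)$ for every $y$, leaving $2^n$ tokens. Then do the following at each stage.

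1. Retire the target if its loss exceeds $2/M$.
2. For each $y$ other than the target, add the fewest tokens to $(y,0)$ that make $Q(y^n0)\ge M\big(Q(y^n1)+J_s(y^n1)\big)$.
3. If there is no target, choose an answer that holds only its first token and has loss at most $1/M$. Make it the target and place $M$ tokens on $(y,1)$.

The procedure stops if a step is impossible.

**The procedure never gets stuck.** Take $L$ large and the least $j$ with $2^{-j}<\xi^0(x_L)$. Then $j=O(L)$ and $\xi^0(x)\le2^{1-j}$. So $J$ of the empty string is at most $\delta2^n$.

Telescoping along the tree gives $\sum_y\mathrm{loss}_s(y)\le\delta2^n$. At any stage, at most $M\delta2^n\le2^n/8$ answers have loss above $1/M$.

Now consider

$$\Phi_s=\sum_{t\le n}2^{t-n}\sum_{y\in\{0,1\}^t}J_s(y^t)\le2\delta2^n .$$

The subtracted terms in the loss never decrease. So $\Phi_s$ rises by more than $1/M$ during the life of each retired target, and the number of targets is some $A\le2M\delta2^n+1$.

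Step 3 requests $MA$ tokens in total. Step 2 requests at most $M(MA+\delta2^n)$, since each answer's first token covers the rounding. Together these are at most

$$5M^3\delta2^n+2M^2\le2^n/4$$

for large $n$. These bounds hold up to and including any request. So tokens never run out, and step 3 always has an eligible answer. There is a final target $y^*$.

**The values.** Let $U$ be 1 if the $n$ observations after $x$ are $0\dots01$, and 0 otherwise. Then $K(U)=O(\log L)$. By step 2, every $y\ne y^*$ has value at most $1/M\le\varepsilon$.

For $y=y^*$ and $t<n$, we have $Q(y^t)=Q(y^t0)\ge2^{n-t}$. So observation $t$ is zero with conditional probability at least $1-2^{t-n}(J(y^t)-J(y^t0))$. The verdict is 1 with conditional probability at least

$$\frac{M}{M+1+J(y^n)}\ge1-\frac1M-J(y^n).$$

The limiting loss of $y^*$ is at most $2/M$, so its value is at least $1-3/M\ge1-\varepsilon/2$.

Finally, the product of this value and $\beta(y^*)$ is

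$$\frac{\xi(x\langle y^*,1\rangle)}{\xi(x)}\le\frac{M+1}{2^n}.$$

Hence $\beta(y^*)\le2(M+1)2^{-n}$. Every policy has $V^\pi(x)\le\pi(y^*)+\varepsilon$, and Proposition 1 gives $\mathrm{KL}_x(\pi\|\beta)\ge(V^\pi(x)-\varepsilon)n-O(1)$. ∎
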